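# Preset Gain Schedules Locally Stabilize Every Regular Voltage Profile Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the voltage controller in which each distributed energy resource (DER) changes its reactive injection in proportion to its own voltage error. We use the nonlinear quasi-static AC model, with reactive limits inactive, and let the gains follow a preset schedule on a common clock. For any compact set of operating points at which the voltage sensitivity matrix is nonsingular, one periodic schedule gives local exponential convergence at every point. The schedule depends only on the number of DERs and on a bound for the matrix and its inverse. Nonsingularity is necessary even if every DER can use every voltage, so communication does not enlarge the stability region. A single nonperiodic table of gains gives local convergence at all such points of all networks. The period can be polynomial when one DER has positive self-sensitivity and is coupled to all the others, but it must be exponential for general matrices. The schedules use gains of both signs and are too long for practical use.

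## I. Introduction

Inverters in a distribution network can regulate voltage by supplying reactive power, but most have no real-time link to each other or to the utility. It is therefore important to know which operating conditions actually require such a link.

Zhang, Domínguez-García and Tse [1] posed this question for the simplest local rule, in which each bus integrates its own voltage error. They gave the sufficient condition $DM+M^TD\succ0$, where $D$ is the diagonal matrix of gains and $M$ is the sensitivity of the squared voltages to the reactive injections. They asked when convergence can be guaranteed over a whole range of loads, and how the answer depends on topology. They argued that their stability region shrinks as a feeder gets deeper, and concluded that large networks probably need communication.

In this paper we keep their rule and allow the gains to vary according to a schedule fixed in advance. Both questions then have an exact answer. Call an operating point *regular* if $M$ is nonsingular. One periodic schedule locally stabilizes any compact set of regular points, whatever the depth, loops, R/X ratios and placement of the DERs. At a point that is not regular, even full gain matrices cannot give exponential convergence. Moreover, one infinite table of gains, indexed by serial number and time, locally stabilizes every regular point of every network. A DER stores only its current injection. It does not estimate, adapt or decode anything.

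These results concern what is possible in principle. They assume a quasi-static network, a common clock, distinct labels and inactive reactive limits. Convergence is local, and extends along paths of regular points if loads and references move slowly. We do not obtain useful bounds on the size of the basin of attraction.

Much of the later theory of local voltage control uses a linearized model in which $M$ is symmetric and positive definite [2]–[4]. The local gain tuning of [5] also relies on this symmetry. Bolognani et al. [6] show that a large class of local controllers can fail when reactive limits are active. That obstruction is different, and we do not address it.

For general matrices, Fisher and Fuller [7] construct constant diagonal gains for a known matrix with nonzero leading principal minors. Time-invariant integral control cannot tolerate a change in the sign of $\det M$ [8]. Time variation helps in decentralized control of a known plant [9] and in simultaneous stabilization of finitely many plants [10], using dynamic controllers. Mårtensson [11] treats an unknown nonsingular gain matrix by adaptive switching among full matrices. Stabilization by memoryless time-varying feedback is Brockett's problem [12]. The closest result we know is by Shugart and Altschuler [13], who show that unequal, sometimes negative step sizes make gradient descent–ascent converge on convex–concave problems. Our local result needs no monotonicity or other structure. Its proof uses the Lie saturation method of Jurdjevic and Kupka [14], polynomial approximation as in ensemble control [15], and the idea from vibrational control [16] of redistributing damping by oscillation.

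Section II gives the model and Section III the algorithm. Section IV states the convergence results, Section V works out an example, and Section VI concludes. Proofs are in the Appendices.

## II. Model and Problem Formulation

Bus 0 is the feeder, and its voltage is fixed. The buses with DERs are labelled $1,\dots,n$, and other buses may be present. Let $q\in\mathbb R^n$ be the controlled reactive injections, and let $p$ collect the active injections and all other uncontrolled data.

Near a solution with nonsingular power flow Jacobian, the AC equations determine the squared magnitudes $u_i=|V_i|^2$ as a smooth function $u(q,p)$. We assume that the network settles on this branch after each update. An *operating point* is a pair $(q^*,p)$ in the open domain of $u$. Given references $r_i=(V_i^{\rm ref})^2$, the regulation problem is

$$\text{find } q \quad\text{such that}\quad u(q,p)=r. \tag{1}$$

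The sensitivity matrix is $M=\partial u/\partial q$. All norms are Euclidean or induced by the Euclidean norm.

**Remark.** The theorems use only that $u$ is twice continuously differentiable. They therefore cover meshed and unbalanced networks and smooth voltage-dependent loads. As in [1], we impose no limits on $q$. Limits that are inactive at the solution do not affect local convergence. □

### A. Regular Operating Points

An operating point is *regular* if $\det M\ne0$. Regularity follows from the strict form of the angle condition used in [1].

**Lemma 1.** *Consider a connected single-phase network, radial or meshed, with line admittances $g_{ik}-\mathrm jb_{ik}$, $g_{ik}\ge0$, $b_{ik}>0$, and a DER at every bus except the feeder. If the power flow Jacobian is nonsingular and $|\theta_i-\theta_k|<\tan^{-1}(b_{ik}/g_{ik})$ on every line, then the operating point is regular.*

## III. Local Control Algorithm

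**Scheduled Local Control Algorithm:**

- Before operation, bus $i$ is given numbers $d_i[0],d_i[1],\dots$ in $[-1,1]$.
- At time $t$, it measures $u_i[t]$ and sets

$$q_i[t+1]=q_i[t]-d_i[t]\,\big(u_i[t]-r_i\big). \tag{2}$$

We call the sequence $D[t]=\operatorname{diag}(d_i[t])$ a *schedule*. Constant positive gains give the algorithm of [1]. To first order, each update multiplies the voltage error by $I-MD[t]$.

For one bus, the gains $d,-d$ multiply the error by $1-d^2M^2$, which contracts for small $d$ whatever the sign of $M$. This does not extend directly to several buses. If $M$ is a rotation by $90^\circ$, every gain common to both buses fails to reduce the error. Continuous-time averaging is not enough either: the transition matrices of $\dot e=-MD(t)e$ for $M$ and $-M$ have reciprocal determinants.

Our schedules combine two effects. The discreteness of the update supplies damping in a few directions. Commutators of updates at different buses then spread this damping over all directions.

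## IV. Convergence of the Local Control Algorithm

We answer two questions.

1. For which sets of operating points does one schedule make (2) converge locally?
2. How does the coupling between buses affect the length of the schedule?

### A. Convergence of the Linearized Iteration

The main result is a statement about matrices.

**Theorem 2.** *For every compact set $\mathcal K$ of nonsingular real $n\times n$ matrices, there are diagonal matrices $D[0],\dots,D[T-1]$ with entries in $[-1,1]$ such that*

$$\big\|(I-MD[T-1])\cdots(I-MD[0])\big\|\le\tfrac12\qquad\text{for all }M\in\mathcal K. \tag{3}$$

The set $\mathcal K$ need not be connected. It may contain both $M$ and $-M$, reducible matrices, and matrices whose proper principal minors all vanish.

### B. Stability Region

**Theorem 3.** *(a) For all $n$ and $\kappa\ge1$ there is a periodic schedule, of some period $T$, with the following property. Let $\mathcal Z$ be a compact set of operating points of a network with $n$ DERs, on which $\|M\|,\|M^{-1}\|\le\kappa$. Then there are $C,\rho>0$ such that*

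$$\|q[t]-q^*[t]\|\le C\big(2^{-t/T}\|q[0]-q^*[0]\|+\delta\big) \tag{4}$$

*whenever $(q^*[t],p[t])\in\mathcal Z$ moves by at most $\delta\le\rho$ per step, $r[t]=u(q^*[t],p[t])$, and $\|q[0]-q^*[0]\|\le\rho$.*

*(b) At an operating point that is not regular, no sequence of gain matrices $D[t]$, diagonal or full, gives local exponential stability.*

Taking $\delta=0$, a compact set of operating points can be exponentially stabilized by one local schedule if and only if all its points are regular. The same condition governs centralized gains designed separately for each point. In the setting of Lemma 1, the only excluded points within the angle limits are singular points of the power flow equations themselves.

The theorem also covers some distant initial states. Suppose that $p$ is fixed and that the segment from $u[0]$ to $r$ is traced by a continuous path of regular points starting at $q[0]$. Each bus can ramp its own reference from $u_i[0]$ to $r_i$ over a common interval. For a schedule covering this path and a slow enough ramp, (4) keeps the state near the path and then gives convergence to a solution of (1).

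The dependence on $n$ and $\kappa$ can be removed by giving up periodicity.

**Theorem 4.** *There is one table $d_i[t]\in[-1,1]$, $i\ge1$, $t\ge0$, with the following property. Take any network with finitely many DERs carrying distinct labels, any fixed $p$ and $r$, and any starting time. Then every regular solution of (1) is locally asymptotically stable under (2).*

The basin of attraction in Theorem 4 depends on the network, the solution and the starting time.

### C. Effects of Coupling on the Period

Coupling does not affect the existence of a schedule, but it can change the required length exponentially.

**Theorem 5.** *Let $n,\kappa\ge2$, and consider the $n\times n$ matrices with $\|M\|\le1$ and $\|M^{-1}\|\le\kappa$.*

*(a) An explicit schedule of length $T\le(n\kappa)^c$, with $c$ an absolute constant, satisfies (3) for all those matrices that also have $M_{11}\ge1/\kappa$ and $|M_{1j}|,|M_{j1}|\ge1/\kappa$ for every $j$.*

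*(b) Any schedule that satisfies (3) for all of them has $T\ge n\kappa^{n/2}/5$.*

Part (a) requires knowledge of one sign: bus 1 raises its own voltage by injecting reactive power. The exponent given by our proof is large. Part (b) concerns general matrices, and we do not claim that its examples arise from feeders.

## V. Case Study

We give a network in which the gains must vary. Take a ring on buses $0,1,2$ with all conductances equal to 1, $b_{01}=b_{12}=\epsilon$ and $b_{02}=15\epsilon$, where $\epsilon>0$ is small. Consider the operating points with unit voltage magnitudes and

$$\theta_0=0,\qquad\theta_1=-2\epsilon\tau,\qquad\theta_2=-5\epsilon\tau,\qquad 0\le\tau\le6 .$$

This path starts at no load. The lines are highly resistive, and the path leaves the angle range of Lemma 1.

With $a=\delta\log|V|$, the linearized AC equations are

$$\delta p=(G+O(\epsilon^2))\,a+(\epsilon L+O(\epsilon^3))\,\delta\theta,\qquad \delta q=O(\epsilon)\,a-(G+O(\epsilon^2))\,\delta\theta,$$

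where

$$G=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad L=\begin{bmatrix}2+\tau&-1-3\tau\\-1+3\tau&16-8\tau\end{bmatrix}.$$

So the power flow Jacobian is nonsingular along the path, and $M=2\epsilon G^{-1}LG^{-1}+O(\epsilon^3)$. Since $\det L=31+\tau^2$, every point is regular. The diagonal entries are

$$M_{11}=\tfrac{2\epsilon}{9}(20-4\tau)+O(\epsilon^3),\qquad M_{22}=\tfrac{2\epsilon}{9}(62-31\tau)+O(\epsilon^3).$$

At $\tau=0$, $M$ is twice the bus reactance matrix and is positive definite. Exponential stability with constant diagonal gains therefore requires $D\succ0$. At $\tau=6$, every such $D$ gives $\operatorname{tr}(MD)<0$, so $I-MD$ has an eigenvalue outside the unit disc. Thus no constant local gains work along the whole path, while Theorem 3 gives one periodic schedule that does.

## VI. Conclusion

With preset time-varying gains and inactive reactive limits, the local rule of [1] can exponentially stabilize exactly the regular operating points. This is the same set as for centralized gains, and the schedule needs no network model. It remains open to find short schedules for realistic feeders and to treat active reactive limits.

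## Appendix A: Proof of Theorem 2

The inductions need matrices of several sizes. A *family* $\mathcal K$ is a finite disjoint union of compact sets of nonsingular matrices, each set indexed by a nonempty subset of $\{1,\dots,n\}$. Diagonal gains are restricted to the index set. We prove (3) for every family.

Put $E_i=e_ie_i^T$ and $X_i=ME_i$, both zero if $i$ is not in the index set. These are continuous functions of $M\in\mathcal K$. All closures are taken in the supremum norm over $\mathcal K$.

The *weight* of a walk $i_0,\dots,i_k$ is $w=M_{i_0i_1}\cdots M_{i_{k-1}i_k}$. The corresponding *word* is

$$X_{i_0}\cdots X_{i_k}=w\,Me_{i_0}e_{i_k}^T. \tag{5}$$

The *components* of $M$ are the strongly connected components of its graph of nonzero entries. We use two standard facts.

- **(F1)** If $F$ is continuous on a compact set and has spectral radius below 1 everywhere, then $F^k\to0$ uniformly.
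- **(F2)** If $M$ is block triangular, so is every polynomial in the $X_i$. Its diagonal blocks are the same polynomial evaluated at the diagonal blocks of $M$.

### A. The Algebra Generated by the Updates

Let $\mathcal A$ be the closed linear span of the nonempty words.

**Lemma 6.** *The algebra $\mathcal A$ contains every $E_i$. It also contains $w\,e_ie_j^T$ whenever $w$ is the weight of a walk from $i$ to $j$.*

*Proof.* We first find a noncommutative polynomial $f$ in the $X_i$, with constant term 1, such that $\|f\|\le\frac12$ on $\mathcal K$. We use induction on the largest matrix size $m$, the empty family being trivial.

Let $\mathcal K_0$ be the closed set of matrices that have size below $m$ or are reducible. Each reducible matrix is block triangular with two smaller nonsingular diagonal blocks, and these blocks form a family. By induction, (F2) and (F1), some $f_0$ with constant term 1 has norm below $\frac12$ on $\mathcal K_0$, and hence on an open neighbourhood of $\mathcal K_0$.

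For each index set $S$ of size $m$, let $w_S$ be the sum of the squared weights of the closed walks of length $1,\dots,m^2$ that visit exactly $S$. Every monomial in the $(i,j)$ entry of $w_S\det(M)\operatorname{adj}(M)$ describes a connected multigraph on $S$. Its in- and out-degrees agree, except that for $i\ne j$ there is one extra edge out of $i$ and one extra edge into $j$. It therefore has an Euler trail from $i$ to $j$. By (5),

$$w_S\det(M)^2I=M\,w_S\det(M)\operatorname{adj}(M)$$

is a linear combination of words, each containing every letter of $S$. These words vanish on the other index sets.

Summing over $S$ gives a polynomial without constant term that equals $\eta(M)I$, where $\eta\ge0$ on $\mathcal K$ and $\eta>0$ off $\mathcal K_0$. Then $f=(1-\epsilon\eta)^kf_0$ works for small $\epsilon$ and large $k$.

It follows that $I=\lim_k(I-f^k)\in\mathcal A$. Multiplying a word on the right by $E_i$ gives that word or zero, so $E_i\in\mathcal A$. Finally $E_iX_j=M_{ij}e_ie_j^T$, and products of these give all walks. ∎

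### B. Attainable Flows

Let $\mathcal S$ be the closure of the set of finite products of factors $I-MD$, with $D$ diagonal and its entries in $[-1,1]$. This is a semigroup. Define

$$\mathcal W=\{W:\ e^{tW}\in\mathcal S\text{ for all }t\ge0\},\qquad \mathcal H=\mathcal W\cap(-\mathcal W).$$

If $g(\tau)\in\mathcal S$ and $g(\tau)=I+\tau W+o(\tau)$ as $\tau\downarrow0$, then $g(t/k)^k\to e^{tW}$, so $W\in\mathcal W$. Applying this to products and group commutators of exponentials shows that $\mathcal W$ is a closed convex cone and $\mathcal H$ is a closed Lie algebra. Also $e^H\mathcal We^{-H}\subseteq\mathcal W$ for $H\in\mathcal H$.

Let $\mathcal R$ be the set of $X\in\mathcal H$ that have rank at most one everywhere and satisfy $-X^2\in\mathcal W$. Since $(I-dX)(I+dX)=I-d^2X^2$,

$$\operatorname{rank}X\le1\ \text{ and }\ I-dX\in\mathcal S\text{ for all }|d|\le1\quad\Longrightarrow\quad X\in\mathcal R. \tag{6}$$

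In particular, every $X_i$ is in $\mathcal R$.

For the next three lemmas, fix $X\in\mathcal R$ and put $\mu=\operatorname{tr}X$, so that $X^2=\mu X$. Where $\mu\ne0$, define the projections $P=X/\mu$ and $Q=I-P$. A *cutoff* is a continuous function $\chi:\mathbb R\to\mathbb R$ that vanishes near 0. Expressions multiplied by $\chi(\mu)$ are extended by zero to $\mu=0$. Positive powers are uniform limits of cutoffs on bounded sets. Hence, for continuous $F$,

$$\chi(\mu)F\in\mathcal H\text{ for all cutoffs }\chi\quad\Longrightarrow\quad\mu^kF\in\mathcal H\text{ for all }k\ge1. \tag{7}$$

**Lemma 7.** *If $H\in\mathcal H$, then $\chi(\mu)PHQ$ and $\chi(\mu)QHP$ lie in $\mathcal H$ for every cutoff $\chi$. Also $\mu^k[H,X]\in\mathcal H$ for every $k\ge0$.*

*Proof.* Let $U=[X,H]$ and $V=[X,U]$. Where $\mu\ne0$,

$$U=\mu(PHQ-QHP),\qquad V=\mu^2(PHQ+QHP).$$

The identity $[X,V]=\mu^2U$ holds everywhere. By iteration and the Weierstrass theorem, $\mathcal H$ contains $\psi(\mu)U$ and $\psi(\mu)V$ for all even continuous $\psi$. For an even cutoff $\psi$, it therefore contains

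$$N_\pm=\tfrac12\psi(\mu)\big(V/\mu^2\pm U/|\mu|\big).$$

Here $N_+$ equals $\psi(\mu)PHQ$ where $\mu>0$ and $\psi(\mu)QHP$ where $\mu<0$. For $N_-$ the two cases are exchanged.

Either choice $N$ satisfies $N^2=NXN=0$. Thus

$$-e^{tN}X^2e^{-tN}=-X^2+t[X^2,N]\in\mathcal W\qquad(t\in\mathbb R).$$

Dividing by $|t|$ and letting $t\to\pm\infty$ gives $[X^2,N]\in\mathcal H$. Now $[X^2,N_\pm]=\pm\mu^2\operatorname{sgn}(\mu)N_\pm$. Replacing $\psi$ by $\psi/\mu^2$ shows that $\operatorname{sgn}(\mu)N_\pm\in\mathcal H$. So the restrictions of $N_\pm$ to $\{\mu>0\}$ and to $\{\mu<0\}$ lie in $\mathcal H$. Sums of these give the first claim. The second follows from the formula for $U$ and (7). ∎

The next lemma passes from commutators to arbitrary words.

**Lemma 8.** *For all $a\in\mathcal A$ and all cutoffs $\chi$, both $\chi(\mu)PaQ$ and $\chi(\mu)QaP$ lie in $\mathcal H$.*

*Proof.* Let $\mathcal H_+$ consist of the $A\in\mathcal H$ that vanish where $|\mu|$ is below some positive threshold and satisfy $A=PAQ$ elsewhere. Define $\mathcal H_-$ in the same way with $QAP$. We treat $\mathcal H_+$. Reversing all products gives the proof for $\mathcal H_-$.

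*Step 1: if $Z\in\mathcal R$, then multiplication by $s=\operatorname{tr}(PZ)$ and the map $R:A\mapsto AZQ$ preserve $\mathcal H_+$.*

Put $m=\operatorname{tr}Z$. Since $PZP=sP$ and $ZPZ=sZ$, we have $R^2=(m-s)R$. Put $J=R-s$ and $K=s(m-R)$. For $A\in\mathcal H_+$,

$$P[A,Z]Q=JA,\qquad P[[A,Z],Z]Q=(mJ+2K)A.$$

By Lemma 7 applied to $Z$, the maps $H\mapsto m^k[H,Z]$ preserve $\mathcal H$. Lemma 7 applied to $X$ then shows that $m^kJ$ and $m^kK$ preserve $\mathcal H_+$ for all $k\ge0$. We have

$$3K+J(m-J)=2ms-s^2=:\sigma,$$

$$2J(m-J)^2+2mK-7KJ=3ms^2-2s^3=:\omega.$$

These are polynomial identities modulo $R(R-m+s)$, as one checks by substituting $R=0$ and $R=m-s$. So multiplication by each of the scalar functions $\sigma$, $m\sigma$ and $\omega$ preserves $\mathcal H_+$.

These three values determine $s$. If $\sigma\ne0$, they determine $m$, and $2(m-s)^3=\omega-3m\sigma+2m^3$. If $\sigma=0$, then $s^3=-2\omega$. By the Stone–Weierstrass theorem, $s$ is a uniform limit of polynomials in $\sigma,m\sigma,\omega$ on each compact set $\{|\mu|\ge\delta\}$. Hence $s$, and with it $R=J+s$, preserves $\mathcal H_+$.

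*Step 2: if $A\in\mathcal H_+$ and $B\in\mathcal H_-$, then multiplication by $\operatorname{tr}(AB)$ preserves $\mathcal H_+$.*

The element

$$Z=(I+B)A(I-B)=A+[B,A]+\tfrac12[B,[B,A]]$$

lies in $\mathcal H$, has rank at most one and has square zero. So $Z\in\mathcal R$. Since $\operatorname{tr}(PZ)=-\operatorname{tr}(AB)$, Step 1 applies.

*Step 3.* We show by induction on the length of a word $a$ that $\chi(\mu)PaQ\in\mathcal H_+$ for all cutoffs, and that multiplication by $\operatorname{tr}(Pa)$ preserves $\mathcal H_+$. Both claims are trivial for $a=I$. For the next letter,

$$PaX_jQ=(PaQ)X_jQ+\operatorname{tr}(Pa)\,PX_jQ,$$

$$\operatorname{tr}(PaX_j)=\operatorname{tr}(Pa)\operatorname{tr}(PX_j)+\operatorname{tr}(PaQ\cdot QX_jP).$$

Lemma 7 and Steps 1 and 2 handle all these terms. In the last term, use cutoffs equal to 1 on the support of the element being multiplied. Linear combinations and uniform limits give all of $\mathcal A$. ∎

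We can now confine the damping to one coordinate and move it to others.

**Lemma 9.** *Suppose also that $X=XE_i$. Then $-\mu^2E_i\in\mathcal W$. If $w$ is the weight of a closed walk through $i$ and $j\ne i$, then $\mu^2w^2(E_i-E_j)\in\mathcal H$.*

*Proof.* Here $PE_i=P$ and $E_iP=E_i$. Thus $E_i=P+QE_iP$, and $X-\mu E_i=-\mu QE_iP$. Lemmas 6 and 8 and (7) give $X^2-\mu^2E_i\in\mathcal H$. Adding $-X^2\in\mathcal W$ proves the first claim.

Traverse the closed walk twice, and split it into a walk from $i$ to $j$ of weight $\alpha$ and a return walk of weight $\beta$. Then $a=\alpha e_ie_j^T$ and $b=\beta e_je_i^T$ lie in $\mathcal A$, and $\alpha\beta=w^2$. Since $Pe_j=0$, we have $QbP=b$ and

$$[PaQ,QbP]=w^2(P-E_jQ),\qquad Q[a,b]P=w^2(E_i-P-E_jP).$$

Their sum is $w^2(E_i-E_j)$. Lemma 8 and (7) finish the proof. ∎

### C. Induction on the First Nonzero Principal Minor

We prove (3) for families in which all principal minors of order less than $\ell$ vanish, by downward induction on $\ell$. For $\ell=n+1$ the family is empty. The case $\ell=1$ is the theorem. Fix such a family $\mathcal K$.

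*Creating damping.* If $D$ has fewer than $\ell$ nonzero entries, expansion in principal minors gives $\det(I-MD)=1$. We claim that $(I-MD)^{-1}\in\mathcal S$ for such $D$ with entries in $[-1,1]$. This is clear for $D=0$. Suppose it holds for $D$, take $i$ outside the support of $D$, and put $X=(I-MD)^{-1}X_i$. Then

$$I-dX=(I-MD)^{-1}\big(I-M(D+dE_i)\big)\in\mathcal S\qquad(|d|\le1). \tag{8}$$

If the enlarged support still has fewer than $\ell$ elements, taking determinants gives $\operatorname{tr}X=0$, so $X^2=0$. The inverse of $I-M(D+dE_i)$ is then $(I+dX)(I-MD)^{-1}\in\mathcal S$. This proves the claim.

Now take a set $C$ of $\ell$ labels, choose $i\in C$, and let $D$ be the indicator of $C\setminus\{i\}$. By (6) and (8), $X\in\mathcal R$, and $X=XE_i$. Determinants in (8) give $\mu=\pm\det M_{CC}$, read as zero if $C$ is not contained in the index set. By Lemma 9,

$$-\det(M_{CC})^2\Big(E_i+\epsilon\sum_{j\ne i}\sum_w w^2(E_j-E_i)\Big)\in\mathcal W,$$

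where $w$ runs over the weights of the closed walks through $i$ and $j$ of length at most $2n$. Choose $\epsilon>0$ so small that the coefficient of $E_i$ inside the parentheses is positive on $\mathcal K$.

Summing over $C$ gives $-\Lambda\in\mathcal W$ with $\Lambda$ continuous, diagonal and nonnegative. Moreover, $\Lambda_{jj}(M)>0$ whenever the component of $j$ contains a nonzero principal minor of order $\ell$.

*The remaining components.* Let $\mathcal K'$ consist of the diagonal blocks, in all block triangular forms of all $M\in\mathcal K$, that have no nonzero principal minor of order $\ell$. There are finitely many block patterns and the conditions are closed, so $\mathcal K'$ is a family. By induction, some schedule has a product $\Phi$ with $\|\Phi\|\le\frac12$ on $\mathcal K'$. Evaluate the same product on $\mathcal K$.

We claim that for some $t$ the element $e^{-t\Lambda}\Phi\in\mathcal S$ has spectral radius below 1 throughout $\mathcal K$. Otherwise there are $t_k\to\infty$ and $M_k\to M$ at which this fails, with $e^{-t_k\Lambda(M_k)}\to\Delta$. The matrix $\Delta$ is diagonal, has entries in $[0,1]$, and has $\Delta_{jj}=0$ wherever $\Lambda_{jj}(M)>0$. By continuity, $\Delta\Phi(M)$ has spectral radius at least 1.

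By (F2), however, $\Delta\Phi(M)$ is block triangular along the components of $M$. A component with a nonzero principal minor of order $\ell$ contributes a zero block. Any other component belongs to $\mathcal K'$ and contributes a block of norm at most $\frac12$. This is a contradiction.

By (F1), a power of $e^{-t\Lambda}\Phi$ has norm below $\frac12$ on $\mathcal K$. It lies in $\mathcal S$, so some finite product satisfies (3). ∎

## Appendix B: Proofs of Lemma 1 and Theorems 3 and 4

### A. Proof of Lemma 1

Suppose $M\,\delta q=0$. The corresponding perturbation has $\delta|V|=0$ and $\delta p=0$. So at each bus $i\ne0$,

$$\sum_k|V_i||V_k|\,(b_{ik}\cos\theta_{ik}+g_{ik}\sin\theta_{ik})(\delta\theta_i-\delta\theta_k)=0,$$

where $\theta_{ik}=\theta_i-\theta_k$. The weight of every line is positive and $\delta\theta_0=0$. The maximum principle gives $\delta\theta=0$, and hence $\delta q=0$. ∎

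### B. Proof of Theorem 3

(a) Apply Theorem 2 to $\{M:\|M\|,\|M^{-1}\|\le\kappa\}$. Repeat the schedule until the product has norm at most $1/(4\kappa^2)$, and take this as one period. Since $I-DM=M^{-1}(I-MD)M$, the derivative of the period map at $q^*$ has norm at most $\frac14$.

Let $x=q-q^*$ at the start of a period. If the data are constant, Taylor's theorem bounds the error at the end by $\frac14\|x\|+C_1\|x\|^2$, and intermediate errors by $C_1\|x\|$. These bounds hold for small $x$, uniformly on $\mathcal Z$.

If the data move, then $q^*$, $p$ and $r$ change by $O(T\delta)$ during the period. Each update is Lipschitz near $\mathcal Z$, so both bounds increase by at most $C_2\delta$. On a small ball the error at the end is therefore at most $\frac12\|x\|+C_2\delta$. This ball is invariant for small $\delta$, and iteration gives (4).

(b) If $Mv=0$ with $v\ne0$, the derivative of $q[0]\mapsto q[t]$ at $q^*$ fixes $v$ for every $t$. Exponential stability would force this derivative to tend to zero. ∎

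### C. Proof of Theorem 4

Let $\mathcal C_k$ be the class of regular solutions whose DER labels lie in $\{1,\dots,k\}$, with $\|M\|,\|M^{-1}\|\le k$, and for which $\partial u/\partial q$ is defined and $k$-Lipschitz within distance $1/k$ of $q^*$.

Appendix A and the preceding proof give a finite schedule $\Sigma_k$ and constants $C_k,\rho_k>0$ valid for the whole class. If $\|x\|\le\rho_k$, then $\Sigma_k$ at least halves the error, and intermediate errors are at most $C_k\|x\|$. Shrink $\rho_k$ so that $C_k\rho_k\le1/k$. Build the table in stages. Stage $k$ repeats $\Sigma_k$ a number $N_k\ge1$ of times with $2^{-N_k}\rho_k\le\rho_{k+1}$, and gives zero gain to labels above $k$.

Any regular solution belongs to $\mathcal C_k$ for all large $k$. Given $\epsilon>0$, choose such a $k>1/\epsilon$ whose stage begins after the starting time. Only finitely many continuous updates precede that stage. So a small enough initial error stays below $\epsilon$ until the stage begins, and is then at most $\rho_k$. During each stage $j\ge k$ the error is at most $1/j$. This proves stability and convergence. ∎

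## Appendix C: Proof of Theorem 5

(a) Take $X=X_1$ and $\mu=M_{11}$, with $P,Q$ as above. For $j\ge2$, put $A_j=PX_jQ$ and $B_j=QX_jP$, and let

$$U_j=[X,X_j]=\mu(A_j-B_j),\qquad V_j=[X,U_j]=\mu^2(A_j+B_j).$$

Define

$$F=\sum_{i,j\ge2}\Big([U_j,[V_i,[V_i,V_j]]]+[V_j,[V_i,[V_i,U_j]]]\Big).$$

This is a sum of $O(n^2)$ brackets of length 11 in the $X_k$.

The map $[P,\cdot\,]$ has only the eigenvalues $0,\pm1$, and acts as $+1$ on $A_j$ and $-1$ on $B_j$. So a bracket of four such elements vanishes unless it has two of each kind. Each summand of $F$ is therefore

$$2\mu^7\big([A_j,[B_i,[B_i,A_j]]]-[B_j,[A_i,[A_i,B_j]]]\big).$$

Put $\Gamma_{ji}=\operatorname{tr}(A_jB_i)$. We have $[B_i,[B_i,A_j]]=-2\Gamma_{ji}B_i$ and $[A_i,[A_i,B_j]]=-2\Gamma_{ij}A_i$. Hence

$$F=8\mu^7\Big(\sum_{i,j}\Gamma_{ji}B_iA_j-\|\Gamma\|_F^2\,P\Big),$$

where $\|\cdot\|_F$ is the Frobenius norm.

Use the basis consisting of $Me_1$ and the vectors $b_i=(M_{i1}/\mu)QMe_i$ for $i\ge2$. Its matrix is $M$ times a unit triangular matrix times a diagonal matrix. Their condition numbers are at most $\kappa$, $(1+\kappa)^2$ and $\kappa^2$, so that of the basis is at most $4\kappa^5$. Since $B_iA_jb_k=\Gamma_{jk}b_i$, the matrix of $9X+F$ in this basis is

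$$\operatorname{diag}\big(9\mu-8\mu^7\|\Gamma\|_F^2,\ \ 8\mu^7\,\Gamma^T\Gamma\big). \tag{9}$$

Direct calculation gives

$$\Gamma_{ji}=M_{1j}\,\big(M_{ji}-M_{j1}M_{1i}/\mu\big)\,M_{i1}/\mu .$$

The middle factor is the Schur complement of $M_{11}$, whose inverse is a submatrix of $M^{-1}$. Thus $\|\Gamma^{-1}\|\le\kappa^3$. The rows and columns of $M$ have norm at most 1, and its $2\times2$ minors have modulus at most 1, so $\mu^4\|\Gamma\|_F^2\le1$. The matrix (9) is therefore symmetric, with eigenvalues in $[\kappa^{-13},9]$.

It remains to realize this generator. If $g=I+\epsilon^aY+O(\epsilon^{a+1})$ and $g'=I+\epsilon^bY'+O(\epsilon^{b+1})$, their group commutator is $I+\epsilon^{a+b}[Y,Y']+O(\epsilon^{a+b+1})$. So for each bracket $Y$ in $F$, a bounded number of factors $e^{\pm\epsilon X_k}$ gives $I-\epsilon^{11}Y+O(\epsilon^{12})$, with absolute constants.

Replace each factor by $(I\pm\epsilon X_k/N)^N$ with $N=\lceil\epsilon^{-10}\rceil$. This adds an error $O(\epsilon^{12})$. Multiply these products together and append the step $I-9\epsilon^{11}X$. Take $\epsilon=c_0n^{-2}\kappa^{-18}$, with $c_0$ a small absolute constant. We obtain $O(n^2\epsilon^{-10})$ updates whose product is

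$$I-\epsilon^{11}(9X+F)+O(n^2\epsilon^{12}).$$

In the basis above, its norm is at most $1-\frac12\epsilon^{11}\kappa^{-13}$. Repeating it $O(\epsilon^{-11}\kappa^{13}\log\kappa)$ times gives (3), with length polynomial in $n$ and $\kappa$.

(b) Take $M=\tau S$, where $S$ is the cyclic permutation matrix of order $n$ and $1/\kappa\le\tau\le1$. The $(1,1)$ entry of the product in (3) is $f(\tau^n)$ for a polynomial $f$ of degree $k\le T/n$. It satisfies $f(0)=1$, and $|f|\le\frac12$ on $[a,1]$ with $a=\kappa^{-n}\le\frac14$. Chebyshev's bound on the growth of a polynomial outside an interval gives

$$1\le\frac12\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^k\le\frac12e^{3k\sqrt a}.$$

Hence $T\ge nk\ge n\kappa^{n/2}/5$. ∎
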